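# Optimal Same-Realization Prediction with Autoregressions of Nearly Linear Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregression is normally used to forecast the series on which it was fitted, while the classical optimality theory of Akaike's criterion (AIC) evaluates it on an independent copy. With $n$ observations, the two risks were known to agree only for orders below $\sqrt n$. For AIC, a separation condition on the unknown process was also required. We remove both restrictions for the Yule–Walker forecast of any stationary Gaussian process whose spectral density is bounded above and away from zero. For orders up to $n^{1-\theta}$, with any $\theta>0$, the ratio of the two risks tends to one, uniformly over these processes and over *all* order selection rules based on the sample autocovariances. It follows that AIC satisfies an oracle inequality with asymptotic leading constant one for the next value of the observed series. A matching lower bound shows that the minimax relative excess risk over autoregressions of order $k\le n^{1-\theta}$ in this class is $(1+o(1))k/n$.

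## 1 Introduction

A standard way to learn a predictor from one trajectory is to fit autoregressions of orders $1,\dots,K$, select an order, and apply the selected filter to the latest observations. These observations serve both as training data and as test input. The resulting error is the *same-realization* risk. Much of the theory studies the simpler *independent-realization* risk, in which the test input comes from a fresh trajectory.

Two obstacles separate the two risks. First, a filter of order $k$ has an estimation error of norm about $\sqrt{k/n}$, and the test input has norm about $\sqrt k$. Since they are dependent, the direct bound on their inner product is $k/\sqrt n$, which is useless beyond $k=\sqrt n$. Second, the selected order is a discontinuous function of the data. When several orders are nearly tied, the test input itself might decide between them. We show that neither obstacle affects the risk to first order.

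### 1.1 Related Work

**Independent-Realization Prediction:** Order selection for prediction goes back to Akaike (1969, 1974). Shibata (1980) proved that AIC is asymptotically efficient on an independent realization, for Gaussian processes with absolutely summable autoregressive coefficients $a_j$ and $K=o(\sqrt n)$. Jirak and Köstenberger (2024) obtained sharp oracle inequalities in Shibata's framework under general weak dependence.

**Same-Realization Prediction:** Fixed orders were treated by Fuller and Hasza (1981) and Kunitomo and Yamamoto (1985). The closest work is that of Ing and Wei, on the least squares forecast. Ing and Wei (2003) showed that the two risks agree at deterministic orders when $K^{2+\delta}=O(n)$ and $\sum_j j^{1/2}|a_j|<\infty$. Ing and Wei (2005) proved that AIC is efficient under a further condition, their (K.6). This condition requires the risk to increase at a prescribed rate away from the best order, so that the selected order concentrates near a deterministic one. To our knowledge, it has remained open whether efficiency holds without such a condition, and whether the two risks agree beyond $\sqrt n$.

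**Contribution:** We answer both questions affirmatively for the Yule–Walker forecast of a Gaussian process. We assume two-sided bounds on the spectral density, and no smoothness, summability or mixing rate. For $K\le n^{1-\theta}$ we prove the following.

1. The two risks agree for every order selection rule that is a measurable function of the sample autocovariances up to lag $K$ (Theorem 4.7).
2. AIC is same-realization efficient for every process of infinite order (Theorem 4.8).
3. The minimax relative excess risk at order $k\le K$ is $(1+o(1))k/n$ (Theorem 5.1).

Ing and Wei allow non-Gaussian innovations and use least squares, so our results do not contain theirs.

The proof has two main steps. The first averages over shifts of the observation window and applies a Rademacher–Menshov dyadic decomposition. Stationarity has been used before to replace a last-step risk by a time average, for example by Han, Jana and Wu (2021). The second step integrates by parts along directions that leave all the sample autocovariances unchanged. This device comes from the partial Malliavin calculus (Nualart and Zakai, 1989).

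Section 2 sets up the model, and Section 3 gives an identity for the difference of the two risks. Section 4 proves their equivalence and the upper bound, and Section 5 gives the lower bound. The longer proofs are in the supplementary material.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Finite sequences are extended by zeros, $*$ is convolution, and $a(\omega)=\sum_j a_je^{ij\omega}$. Integrals in $\omega$ use the uniform probability measure on $[0,2\pi]$. The coordinate vectors are $\mathbf e_t$. Constants $C$ depend only on the parameters $M,\theta$ below and on their own subscripts.

## 2 System Model and Prediction Risks

**Process model:** Let $(Y_t)_{t\in\mathbb Z}$ be a real, centered, stationary Gaussian process with $r(j)=\mathbb E Y_0Y_j=\int e^{ij\omega}f(\omega)$. We observe $y=(Y_1,\dots,Y_n)$.

**Assumption 2.1.** For fixed $M>1$ and $\theta\in(0,1)$, we have $1/M\le f\le M$ and $1\le K\le n^{1-\theta}$.

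Let $\Gamma_m$ be the covariance matrix of $m$ consecutive values, and let $\Sigma=\Gamma_n$. Their eigenvalues lie in $[1/M,M]$. Let $\varepsilon_t=Y_t-\mathbb E[Y_t\mid Y_s,\,s<t]$, with variance $\sigma^2\in[1/M,M]$.

A *filter* of order $k$ is a vector $A=(A_0,\dots,A_k)$ with $A_0=1$. Its forecast error is $\sum_jA_jY_{n+1-j}$. Let $\mathbf A_k$ be the filter minimizing $A^\top\Gamma_{k+1}A$, and write the minimum as $\sigma^2+e(k)$. Then $\|\mathbf A_k\|\le M$, and $\|\mathbf A_k-\mathbf A_{k'}\|^2\le Me(k)$ for $k\le k'$. Put

$$L(k)=e(k)+\sigma^2k/n,\qquad L^*=\min_{1\le k\le K}L(k),\qquad \eta=\sqrt{K/n}.$$

**Algorithm 1 (Yule–Walker forecast with AIC).**

1. Compute $\hat r(j)=n^{-1}\sum_{t=1}^{n-j}Y_tY_{t+j}$ and the corresponding Toeplitz matrices $\hat\Gamma_m$.
2. For $1\le k\le K$, let $\hat{\mathbf A}_k$ be the filter minimizing $A^\top\hat\Gamma_{k+1}A$, and let $\hat\sigma_k^2$ be the minimum.
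3. Let $\hat k_{\rm AIC}$ be the smallest minimizer of $n\log\hat\sigma_k^2+2k$.
4. Forecast $Y_{n+1}$ with the filter $\hat{\mathbf A}_{\hat k_{\rm AIC}}$.

**The two risks:** Write $\hat r=(\hat r(0),\dots,\hat r(K))$. For a filter $A$ of order at most $K$ that is a function of $\hat r$, define

$$\rho(A)=\mathbb E\Big[\Big(\sum_jA_jY_{n+1-j}\Big)^2\,\Big|\,\hat r\Big]-\sigma^2,\qquad \ell(A)=A^\top\Gamma_{K+1}A-\sigma^2 .$$

Write $\rho_k=\rho(\hat{\mathbf A}_k)$ and $\ell_k=\ell(\hat{\mathbf A}_k)$. A *selection rule* $\hat k$ is any measurable function of $\hat r$ with values in $\{1,\dots,K\}$. AIC, BIC and FPE are examples. The excess risks on the same realization and on an independent one are

$$R_{\rm same}(\hat k)=\mathbb E\rho_{\hat k},\qquad R_{\rm ind}(\hat k)=\mathbb E\ell_{\hat k}.$$

We use a moment version of the domination notation of Erdős, Knowles and Yau (2013).

**Definition 2.2.** For deterministic $b$, write $X\prec b$ or $X=O_\prec(b)$ if, for all $q\ge1$ and $\kappa>0$,

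$$(\mathbb E\|X\|^q)^{1/q}\le C_{q,\kappa}n^\kappa b$$

for large $n$, uniformly in $f$, $K$ and all indices. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$.

These bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices. If $X\prec b$, then $\{\|X\|>n^\kappa b\}$ is negligible.

## 3 Comparing the Two Risks

Define $\iota w\in\mathbb R^n$ by $(\iota w)_{n+1-j}=w_j$ for $1\le j\le n$. The forecast error of a filter $A$ equals that of $\mathbf A_n$ plus $\langle v,y\rangle$, where $v=\iota(A-\mathbf A_n)$. The error of $\mathbf A_n$ is independent of $y$. Hence

$$\ell(A)=e(n)+v^\top\Sigma v,\qquad \rho(A)=e(n)+\mathbb E[\langle v,y\rangle^2\mid\hat r]. \tag{1}$$

### 3.1 Gaussian Tools

Call a vector field $u:\mathbb R^n\to\mathbb R^n$ *regular* if it is locally Lipschitz and both $u$ and its Jacobian $Du$ grow at most polynomially. Its Gaussian divergence is

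$$\mathcal Du=\langle\Sigma^{-1}y,u\rangle-\operatorname{div}u .$$

We use four standard facts.

- **(F1)** A polynomial $X$ of degree $d$ in jointly Gaussian variables satisfies $\|X\|_{L^q}\le(q-1)^{d/2}\|X\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter 5). By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.
- **(F2)** $\operatorname{Var}\sum_{s,t} w_{st}Y_sY_t\le2M^2\sum_{s,t} w_{st}^2$. For a Gaussian vector with covariance $\Lambda$ and a polynomial $F$, the Poincaré inequality gives $\operatorname{Var}F\le\mathbb E\,\nabla F^\top\Lambda\nabla F$.
- **(F3)** Let $u$ be regular, and let $F$ be smooth with $F,\nabla F$ of polynomial growth. Then $\mathbb E[F\,\mathcal Du]=\mathbb E\langle\nabla F,u\rangle$ and $\mathbb E(\mathcal Du)^2=\mathbb E\,u^\top\Sigma^{-1}u+\mathbb E\operatorname{tr}[(Du)^2]$. Meyer's inequality gives $\mathbb E|\mathcal Du|^q\le C_q\,\mathbb E(\|u\|^q+\|Du\|_F^q)$ for $q>1$. See Nualart (2006, Sections 1.3 and 1.5), applied to $\Sigma^{-1/2}y$.
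- **(F4)** A centered $d_1\times d_2$ matrix $N$ with jointly Gaussian entries satisfies $\mathbb P(\|N\|\ge s)\le(d_1+d_2)e^{-s^2/(2\nu)}$, where $\nu=\max(\|\mathbb ENN^\top\|,\|\mathbb EN^\top N\|)$ (Tropp, 2012).

### 3.2 Fields That Preserve the Autocovariances

Let $(H_jy)_t=y_{t+j}+y_{t-j}$ for $1\le t\le n$. Then $H_j$ is symmetric, $\|H_j\|\le2$, and $H_jy=n\nabla\hat r(j)$. Let $J=J(y)$ be the matrix with columns $H_0y,\dots,H_Ky$.

**Lemma 3.1.** *Let $v\in\mathbb R^n$ be a polynomial function of $\hat r$, and let $Z=\langle v,y\rangle$. If $u$ is regular and $J^\top u=0$, then*

$$\mathbb E[Z^2\mid\hat r]-v^\top\Sigma v=\mathbb E\big[Z(Z-\mathcal Du)-\langle v,\Sigma v-u\rangle\,\big|\,\hat r\big].$$

*Proof.* Every smooth function of $\hat r$ has zero derivative along $u$. Thus, for smooth compactly supported $\varphi$, the derivative of $\varphi(\hat r)Z$ along $u$ is $\varphi(\hat r)\langle v,u\rangle$. By (F3), $\mathbb E[Z\,\mathcal Du\mid\hat r]=\mathbb E[\langle v,u\rangle\mid\hat r]$. Rearranging gives the claim. ∎

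The identity is conditional on $\hat r$, so it requires no regularity of the selection rule. It remains to find $u$ with $u\approx\Sigma v$ and $\mathcal Du\approx Z$.

## 4 Finite Sample Analysis of the Forecast

### 4.1 Estimation Error in the Sample Autocovariances

Let $\Delta_k=\hat\Gamma_{k+1}-\Gamma_{k+1}$. Let $\Delta_k^{(t)}$ be the same matrix computed from the shifted window $y^{(t)}=(Y_{t+1},\dots,Y_{t+n})$. Write $\partial_t$ for the derivative in $y_t$.

**Lemma 4.1.** *For $1\le k\le2K$:*

- *(a) $\|\mathbb E\Delta_k\|\le Ck/n$ and $\Delta_k\prec\sqrt{k/n}$.*
- *(b) $\Delta_k^{(t+s)}-\Delta_k^{(t)}\prec\sqrt{ks}/n$ for $1\le s\le n$.*
- *(c) $\partial_t\Delta_k\prec\sqrt k/n$.*
- *(d) Convolution with $m\le2n$ consecutive values of $Y$, acting on sequences of length at most $n$, has norm $\prec\sqrt m$.*
- *(e) If $k\le K$, then $\hat\Gamma_{k+1}^{-1}\prec1$ and $\hat{\mathbf A}_k\prec1$.*

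The proof is in Supplement 1. The next lemma removes the $\sqrt n$ barrier. It bounds the inner product of an estimated vector with the data as if the two were independent.

**Lemma 4.2.** *Fix $d\ge0$. Let $\Psi$ be a deterministic $d$-linear map into $\mathbb R^n$ with $\|\Psi(B_1,\dots,B_d)\|\le\prod_i\|B_i\|$. For $k\le K$, with constants also depending on $d$,*

$$\langle\Psi(\Delta_k,\dots,\Delta_k),y\rangle\prec(k/n)^{d/2}.$$

*Proof.* By (F1), it suffices to bound the second moment. Let $\psi_t=\Psi(\Delta_k^{(t)},\dots,\Delta_k^{(t)})$. By stationarity, the second moment equals

$$\mathbb E\,\frac1n\sum_{t=0}^{n-1}\langle\psi_t,y^{(t)}\rangle^2. \tag{2}$$

Let $X$ have rows $y^{(0)},\dots,y^{(n-1)}$. Lemma 4.1 gives

$$X\prec\sqrt n,\qquad \psi_t\prec(k/n)^{d/2},\qquad \psi_{t+s}-\psi_t\prec(k/n)^{d/2}\sqrt{s/n}.$$

Put $t_l=2^l\lfloor t/2^l\rfloor$. Then

$$\psi_t=\psi_0+\sum_{l:\,2^l<n}(\psi_{t_l}-\psi_{t_{l+1}}).$$

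For each $l$, the pair $(t_l,t_{l+1})$ takes at most $2n/2^l$ values, and $0\le t_l-t_{l+1}\le2^l$. For every vector $w$, we have $\sum_t\langle w,y^{(t)}\rangle^2\le\|X\|^2\|w\|^2$. Applying this to each increment gives

$$\sum_t\langle\psi_{t_l}-\psi_{t_{l+1}},y^{(t)}\rangle^2\prec\frac n{2^l}\cdot n\cdot\Big(\frac kn\Big)^d\frac{2^l}n=n\Big(\frac kn\Big)^d .$$

The term $\psi_0$ obeys the same bound. There are $O(\log n)$ levels, so (2) is at most $C_\kappa n^\kappa(k/n)^d$. ∎

### 4.2 Equivalence of the Two Risks

Let $W=\operatorname{diag}(0,\Gamma_k^{-1})$. The normal equations give $(I+W\Delta_k)\hat{\mathbf A}_k=\mathbf A_k$. Put $d_0=\lceil6/\theta\rceil$ and

$$\tilde{\mathbf A}_k=\sum_{d=0}^{d_0}(-W\Delta_k)^d\mathbf A_k,\qquad v_k=\iota(\tilde{\mathbf A}_k-\mathbf A_n).$$

Then $v_k$ is a polynomial in $\hat r$, and $\hat{\mathbf A}_k-\tilde{\mathbf A}_k=(-W\Delta_k)^{d_0+1}\hat{\mathbf A}_k$. Lemmas 4.1 and 4.2 give

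$$\hat{\mathbf A}_k-\tilde{\mathbf A}_k\prec n^{-3},\qquad v_k\prec\sqrt{L(k)},\qquad \langle v_k,y\rangle\prec\sqrt{L(k)}. \tag{3}$$

**Lemma 4.3.** *Let either $v=v_k$ and $\lambda=\sqrt{L(k)}$, or $v$ be deterministic and $\lambda=\|v\|$. There is a regular field $u$, linear in $v$, such that*

$$J^\top u=0,\qquad \Sigma v-u\prec\eta\lambda,\qquad \langle v,y\rangle-\mathcal Du\prec\eta\lambda .$$

**Proof sketch of Lemma 4.3:** Project $\Sigma v$ onto the orthogonal complement of the columns of $J$. The correction and its Jacobian are both of size $\eta\lambda$, so Meyer's inequality controls its Gaussian divergence. The remaining term, $\operatorname{div}(\Sigma v)$, is again an inner product of an estimated vector with $y$, and Lemma 4.2 bounds it. The full proof is in Supplement 2.

**Theorem 4.4.** *Under Assumption 2.1,*

$$\max_{k\le K}\frac{|\rho_k-\ell_k|}{L(k)}\prec\eta .$$

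*Proof.* By (1), (3) and Lemmas 3.1 and 4.3, $\rho(\tilde{\mathbf A}_k)-\ell(\tilde{\mathbf A}_k)\prec\eta L(k)$. Replacing $\tilde{\mathbf A}_k$ by $\hat{\mathbf A}_k$ changes each term by $O_\prec(n^{-2})$. This is absorbed, since $\eta L(k)\ge n^{-3/2}/M$. ∎

Below $\sqrt n$, the conclusion extends to *every* estimator built from $\hat r$, including thresholded and penalized ones.

**Corollary 4.5.** *If $K\le n^{1/2-\theta}$, there is a random variable $\zeta\prec K/\sqrt n$ such that $|\rho(A)-\ell(A)|\le\zeta\,\ell(A)$ for all filters $A$ of order $K$ simultaneously.*

*Proof.* The vectors $v=\iota(A-\mathbf A_n)$ lie in a fixed space of dimension at most $K+1$. Apply Lemma 4.3 to an orthonormal basis of this space. By linearity, there is $\xi\prec\sqrt K\eta$ such that both errors in that lemma are at most $\xi\|v\|$ for every $v$ in the space.

Put $\bar\xi=\mathbb E[\xi^2\mid\hat r]^{1/2}$ and $q=\mathbb E[\langle v,y\rangle^2\mid\hat r]$. Lemma 3.1 gives

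$$|q-v^\top\Sigma v|\le\bar\xi\,\|v\|\,(\sqrt q+\|v\|).$$

Solving for $\sqrt q$ yields $|q-v^\top\Sigma v|\le C\bar\xi(1+\bar\xi)\|v\|^2$. By continuity in $v$, this holds for all $v$ simultaneously, almost surely. Finally, $\|v\|^2\le M\ell(A)$ by (1). ∎

We next extend Shibata's expansions to the range $K\le n^{1-\theta}$. Let $x_{k,t}=(Y_{t-1},\dots,Y_{t-k})$ and $w_{k,t}=\sum_j(\mathbf A_k)_jY_{t-j}-\varepsilon_t$. The variable $w_{k,t}$ depends only on the past before time $t$ and has variance $e(k)$. Define

$$g_k=\frac1n\sum_{t=1}^n\varepsilon_tx_{k,t},\qquad S_k=g_k^\top\Gamma_k^{-1}g_k,\qquad \mu_k=\frac1n\sum_{t=1}^n\varepsilon_tw_{k,t}.$$

Then $S_k$ is nondecreasing in $k$, and $\mathbb ES_k=\sigma^2k/n$. Put

$$F_k=e(k)-S_k+2\mu_k,\qquad V_k=|S_k-\sigma^2k/n|+2|\mu_k| .$$

**Lemma 4.6.** *For $k,k'\le K$:*

- *(a) $\ell_k=e(k)+S_k+O_\prec(\eta L(k))$.*
- *(b) $\hat\sigma_k^2=\sigma^2+e(k)+O_\prec(\eta)$ and $\hat\sigma_k^2-\hat\sigma_{k'}^2=F_k-F_{k'}+O_\prec\big(\eta(L(k)+L(k'))\big)$.*
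- *(c) For $\delta>0$, the variable $\Xi_\delta=\max_k(V_k-\delta L(k))_+$ satisfies $\mathbb E\Xi_\delta\le C\delta^{-5}/n$.*

The proof is in Supplement 3.

**Theorem 4.7.** *Under Assumption 2.1, for every $\kappa>0$, all $n\ge n_0(M,\theta,\kappa)$, every selection rule $\hat k$ and every $k\le K$,*

$$\Big|\frac{R_{\rm same}(\hat k)}{R_{\rm ind}(\hat k)}-1\Big|+\Big|\frac{R_{\rm same}(k)}{L(k)}-1\Big|\le C_\kappa n^\kappa\sqrt{K/n}.$$

*Proof.* Write $\bar L=\mathbb EL(\hat k)$. Since $1/(Mn)\le L(k)\le C$, any $\zeta\prec\eta$ satisfies $\mathbb E|\zeta L(\hat k)|\le C_\kappa n^\kappa\eta\bar L$. Theorem 4.4 therefore gives

$$|R_{\rm same}(\hat k)-R_{\rm ind}(\hat k)|\le C_\kappa n^\kappa\eta\bar L. \tag{4}$$

For a constant rule, (4) and Lemma 4.6(a) give the second bound.

For a general rule, parts (a) and (c) of Lemma 4.6 give

$$|R_{\rm ind}(\hat k)-\bar L|\le(\delta+o(1))\bar L+C_\delta/n. \tag{5}$$

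Since $S_k\ge S_1$, part (a) also gives $\sigma^2/n\le R_{\rm ind}(\hat k)+o(1)\bar L$. Combining this with (5) at $\delta=1/4$ shows that $\bar L\le CR_{\rm ind}(\hat k)$. Substitute this in (4). ∎

Some restriction on the rule is necessary. On white noise, choosing whichever of the first two forecasts has smaller modulus reduces the same-realization risk but not the independent-realization risk. Such a rule reads the latest observations directly.

### 4.3 Risk Bounds: Upper Bound

**Theorem 4.8.** *Under Assumption 2.1, for every $\delta\in(0,1)$ and $n\ge n_0(M,\theta,\delta)$,*

$$R_{\rm same}(\hat k_{\rm AIC})\le(1+\delta)L^*+C_\delta/n,$$

*whereas every selection rule satisfies $R_{\rm same}(\hat k)\ge(1-\delta)L^*-C_\delta/n$. In particular, if $e(k)>0$ for all $k$, then*

$$\frac{R_{\rm same}(\hat k_{\rm AIC})}{\min_{k\le K}R_{\rm same}(k)}\longrightarrow1 .$$

*Proof.* The lower bound follows from (4), (5) and $\bar L\ge L^*$.

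For the upper bound, take $\delta\le1/4$ and write $\hat k=\hat k_{\rm AIC}$. Let $k^*$ minimize $L$, and put $z=2(k^*-\hat k)/n$. Then $|z|\le2\eta^2$ and $|z|\le C(L(\hat k)+L^*)$. The definition of AIC gives

$$\hat\sigma_{\hat k}^2-\hat\sigma_{k^*}^2\le\hat\sigma_{k^*}^2(e^z-1)\le\hat\sigma_{k^*}^2(z+z^2).$$

Apply Lemma 4.6(b), using $e(k^*)|z|\le2\eta^2L^*$. Outside a negligible event,

$$F_{\hat k}+2\sigma^2\hat k/n\le F_{k^*}+2\sigma^2k^*/n+\delta\,(L(\hat k)+L^*).$$

For every $k$, we have $|F_k+2\sigma^2k/n-L(k)|\le V_k\le\delta L(k)+\Xi_\delta$. Therefore

$$(1-2\delta)L(\hat k)\le(1+2\delta)L^*+2\Xi_\delta .$$

Take expectations, apply (4) and (5), and rescale $\delta$.

If $e(k)>0$ for all $k$, then $nL^*\to\infty$, so $C_\delta/n=o(L^*)$. Theorem 4.7 gives $\min_kR_{\rm same}(k)=(1+o(1))L^*$, which proves the limit. ∎

For example, if $e(k)\asymp k^{-2s}$, the best order is of size $n^{1/(2s+1)}$. This exceeds $\sqrt n$ when $s<1/2$. Theorem 4.8 covers every $s>0$ by taking $\theta<2s/(2s+1)$.

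## 5 Risk Bounds: Lower Bound

The next result compares the Yule–Walker forecast with all measurable functions of the data. Let $\mathcal A_k$ be the class of spectral densities with $1/M\le f\le M$ and $e(k)=0$.

**Theorem 5.1.** *Uniformly in $1\le k\le n^{1-\theta}$,*

$$\inf_{\hat Y}\ \sup_{f\in\mathcal A_k}\frac{\mathbb E\big(Y_{n+1}-\hat Y(y)\big)^2-\sigma^2}{\sigma^2}=(1+o(1))\frac kn .$$

The upper bound follows from Theorem 4.7. The lower bound, proved in Supplement 4, is a van Trees argument (Gill and Levit, 1995) in a direction that depends on the data. By Theorem 4.8, Algorithm 1 attains this minimax risk without knowing $k$ whenever $k\to\infty$ and $k\le K$.

## Conclusion

For Gaussian processes with spectral density bounded above and below, forecasting the observed trajectory has the same first-order risk as forecasting an independent one. This holds for Yule–Walker fits of order up to $n^{1-\theta}$ and for every selection rule based on the sample autocovariances. AIC is efficient throughout this range without a separation condition. Non-Gaussian innovations, least squares fits and orders proportional to $n$ are not covered. Whether Corollary 4.5 extends beyond $\sqrt n$ is also left open.

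# Supplementary Material

## 1 Proof of Lemma 4.1

We bound Toeplitz matrices through their symbols, as in Xiao and Wu (2012). A symmetric Toeplitz matrix with first row $q(0),\dots,q(k)$ embeds in a circulant of size $2k+1$. Its norm is therefore at most the maximum of $|\sum_{|j|\le k}q(|j|)e^{ij\omega}|$ over $2k+1$ frequencies. By (F1), it suffices to bound this symbol in $L^2$ at each frequency.

**(a)** The symbol of $\Delta_k-\mathbb E\Delta_k$ is a centered quadratic form with $O(nk)$ coefficients of size $O(1/n)$. By (F2), its variance is $O(k/n)$. For the mean,

$$r(j)-\mathbb E\hat r(j)=\frac{k+1}n\Big[r(j)-\Big(1-\frac j{k+1}\Big)r(j)\Big].$$

The two sequences in brackets are Fourier coefficients of $f$ and of its Fejér mean. Both functions take values in $[0,M]$, so $\|\mathbb E\Delta_k\|\le M(k+1)/n$.

**(b)** Take $t=0$. At lag $j$, the difference is

$$\frac1n\Big(\sum_{i=n-j+1}^{n-j+s}Y_iY_{i+j}-\sum_{i=1}^sY_iY_{i+j}\Big).$$

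The symbol is centered and has $O(ks)$ coefficients of size $O(1/n)$. Apply (F2).

**(c)** Since $\partial_t\hat r(j)=(y_{t+j}+y_{t-j})/n$, the symbol is a centered Gaussian variable with variance $O(k/n^2)$.

**(d)** Embed the convolution in a circulant of size $3n$. Its eigenvalues are Gaussian Fourier sums with second moment at most $Mm$.

**(e)** It suffices to bound the inverse for $k=K$. Let $\nu$ be the least eigenvalue of $\hat\Gamma_{K+1}$. By (a), $\nu\ge1/(2M)$ outside a negligible event. By Cauchy–Schwarz, it remains to show that $\mathbb E\nu^{-q}\le n^{C_q}$ for each $q$.

Fix an integer $p>2q$. Let $m=n+K$ and $\omega_l=2\pi l/m$. For a unit eigenvector $a$ with eigenvalue $\nu$,

$$n\nu=\|a*y\|^2=\frac1m\sum_{l=1}^m|a(\omega_l)|^2|y(\omega_l)|^2 .$$

The weights $|a(\omega_l)|^2/m$ sum to one, and each is at most $(K+1)/m=o(1)$. For large $n$, the event $n\nu<s^2/2$ therefore forces $|y(\omega_l)|<s$ at $p$ distinct frequencies.

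Fix such frequencies and condition on $Y_{p+1},\dots,Y_n$. The $p$ Fourier sums are affine in $(Y_1,\dots,Y_p)$. Their linear part is a Vandermonde matrix with norm at most $p$ and determinant of modulus at least $m^{-p^2}$. The event thus confines $(Y_1,\dots,Y_p)$ to a set of diameter at most $n^{C_p}s$. The conditional covariance is at least $I/M$, so the conditional density is at most $C_p$.

A union bound over the frequencies gives $\mathbb P(n\nu<s^2/2)\le n^{C_p}s^p$, and integration gives the moment bound. Finally, $\|\hat{\mathbf A}_k\|^2\le\hat r(0)/\nu$. ∎

## 2 Proof of Lemma 4.3

We treat $v=v_k$. For deterministic $v$, normalize $\|v\|=1$ and omit all terms involving $\tilde{\mathbf A}_k-\mathbf A_k$ or its derivatives.

Put $h=\Sigma v$ and $\gamma_i=\Sigma\mathbf e_{n+1-i}$. Up to a factor of modulus one, $\gamma_i(\omega)$ is a sum of $n$ consecutive terms of the Fourier series of $f$. The $L^1$ bound on the Dirichlet kernel gives

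$$\sup_\omega|\gamma_i(\omega)|\le C\log n. \tag{6}$$

**Step 1: $\operatorname{div}h\prec k/n$.** Write $\partial_\gamma$ for the derivative in direction $\gamma$. Then $\operatorname{div}h=\sum_{i=1}^k\partial_{\gamma_i}(\tilde{\mathbf A}_k)_i$. By the product rule, this is a sum of boundedly many terms

$$\sum_{i=1}^k\big(B\,(\partial_{\gamma_i}\Delta_k)\,a\big)_i,\qquad B=-(-W\Delta_k)^pW,\quad a=(-W\Delta_k)^q\mathbf A_k. \tag{7}$$

First regard $B$ and $a$ as fixed. The sum in (7) is then linear in $y$, so it equals $\langle\Phi(B,a),y\rangle$ for a deterministic bilinear map $\Phi$.

Let $b_i$ be row $i$ of $B$. Since $b^\top\hat\Gamma_{k+1}a=n^{-1}\int\overline{b(\omega)}\,a(\omega)\,|y(\omega)|^2$, we have

$$|\langle\Phi(B,a),y\rangle|\le\frac2n\int\Big(\sum_{i=1}^k|b_i(\omega)|\,|\gamma_i(\omega)|\Big)|a(\omega)|\,|y(\omega)| .$$

Also $\sum_i|b_i(\omega)|^2\le(k+1)\|B\|^2$. By (6), Cauchy–Schwarz and Parseval's identity,

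$$\|\Phi(B,a)\|\le C\,\frac{k\log n}n\,\|B\|\,\|a\| .$$

Substituting $B$ and $a$ from (7) gives a $(p+q)$-linear map evaluated at copies of $\Delta_k$. Lemma 4.2 now yields $\operatorname{div}h\prec k/n\le C\eta\lambda$.

**Step 2: $J$ is well conditioned.** For $c\in\mathbb R^{K+1}$, put $\tilde c_0=2c_0$ and $\tilde c_{\pm j}=c_j$. Then $\|c\|\le\|\tilde c\|\le2\|c\|$, and $Jc$ is the restriction of $\tilde c*y$ to $\{1,\dots,n\}$.

The full convolution has squared norm $n\,\tilde c^\top\hat\Gamma_{2K+1}\tilde c$. Its entries outside $\{1,\dots,n\}$ involve only the first $K$ or the last $K$ observations. By Lemma 4.1(a) and (d), uniformly in $c$,

$$\|Jc\|^2\ge\big(n/M-O_\prec(n\eta+K)\big)\|\tilde c\|^2 .$$

Thus the least singular value $s(y)$ of $J$ satisfies $s^2\ge n/(2M)$ outside a negligible event.

Let $\chi$ be the continuous piecewise linear function of $s$ that equals $0$ for $s^2\le n/(4M)$ and $1$ for $s^2\ge n/(3M)$. It is Lipschitz in $y$, with a constant at most polynomial in $n$. On its support, put $G=J^\top J$ and $P=JG^{-1}J^\top$. There we have $\|G^{-1}\|\le C/n$ and $\|JG^{-1}\|\le C/\sqrt n$. Define

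$$u=\chi\,(I-P)h,$$

extended by zero. This field is regular, linear in $v$, and satisfies $J^\top u=0$.

**Step 3: $J^\top h\prec\sqrt K\lambda$.** The matrix $N=J^\top[\gamma_1\cdots\gamma_K]$ is centered Gaussian. Since $\|H_j\|\le2$, we have $\mathbb E\|Nw\|^2\le CK\|w\|^2$ for fixed $w$. For fixed $c$, (6) gives

$$\mathbb E\|N^\top c\|^2\le M\sum_{i=1}^K\|\tilde c*\gamma_i\|^2\le CK(\log n)^2\|c\|^2 .$$

Hence $N\prec\sqrt K$ by (F4). Ignoring the zeroth coordinate of $\tilde{\mathbf A}_k-\mathbf A_k$, which vanishes,

$$J^\top h=J^\top\Sigma\,\iota(\mathbf A_k-\mathbf A_n)+N(\tilde{\mathbf A}_k-\mathbf A_k).$$

The first term has $K+1$ centered Gaussian coordinates, each of variance at most $Ce(k)$. The second is $\prec\sqrt K\sqrt{k/n}$. This proves the claim.

**Step 4: the correction is small.** Work on the support of $\chi$, and put $c=G^{-1}J^\top h$. Then $c\prec\sqrt K\lambda/n$ and $Ph\prec\eta\lambda$.

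Since $J$ is linear in $y$, its derivative $\partial_tJ$ is $J_t=J(\mathbf e_t)$. Differentiating $Ph=Jc$ and $Gc=J^\top h$ gives

$$\partial_t(Ph)=(I-P)J_tc+JG^{-1}\big[J_t^\top(I-P)h+N\,\partial_t\tilde{\mathbf A}_k\big].$$

The three terms are controlled by

$$\sum_t\|J_tc\|^2\le4n\|c\|^2,\qquad \sum_t\|J_t^\top w\|^2\le4(K+1)\|w\|^2,\qquad \sum_t\|\partial_t\tilde{\mathbf A}_k\|^2\prec k/n .$$

The second bound holds for every $w$, because its left side equals $\sum_j\|H_jw\|^2$. The third follows from Lemma 4.1(a) and (c). Consequently $\|D(Ph)\|_F\prec\eta\lambda$ on the support of $\chi$.

Now $h-u=\chi Ph+(1-\chi)h$. The terms containing $1-\chi$ or $\nabla\chi$ vanish outside a negligible event and have polynomially bounded moments. Therefore

$$h-u\prec\eta\lambda,\qquad \|D(h-u)\|_F\prec\eta\lambda .$$

Meyer's inequality gives $\mathcal D(h-u)\prec\eta\lambda$. Since $\mathcal Dh=\langle v,y\rangle-\operatorname{div}h$, Step 1 yields

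$$\langle v,y\rangle-\mathcal Du=\operatorname{div}h+\mathcal D(h-u)\prec\eta\lambda .\qquad∎$$

## 3 Proof of Lemma 4.6

Let $s_k$ consist of coordinates $1,\dots,k$ of $\hat\Gamma_{k+1}\mathbf A_k$. By the normal equations, these are also the corresponding coordinates of $\Delta_k\mathbf A_k$. We first show that

$$s_k-g_k\prec\eta\sqrt{L(k)}. \tag{8}$$

The mean of $s_k-g_k$ has norm at most $Ck/n$ by Lemma 4.1(a).

For the variance, let $U_t$ be finitely many centered variables that are jointly Gaussian with $Y$. Wick's formula and the bound $\sum_s\operatorname{Cov}(U_t,Y_s)^2\le M\,\mathbb EU_t^2$ give

$$\operatorname{Var}\sum_tU_tY_{t-i}\le2M\sum_t\mathbb EU_t^2 .$$

We have $n(s_k)_i=\sum_t(\mathbf A_k*y)_t\,y_{t-i}$. Hence $n(s_k-g_k)_i$ has the form $\sum_tU_tY_{t-i}$, with $U_t=w_{k,t}$ for $k<t\le n$. At most $2k$ other $U_t$ are nonzero, and each has variance at most $C$. Summing over $i$ gives

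$$\mathbb E\|s_k-g_k\|^2\le C\Big(\frac{k\,e(k)}n+\frac{k^2}{n^2}\Big)\le C\eta^2L(k).$$

Now (F1) gives (8). Also $g_k\prec\sqrt{k/n}$, and Lemma 4.1 gives $\hat\Gamma_k^{-1}-\Gamma_k^{-1}\prec\eta$.

**(a)** Since $\hat{\mathbf A}_k-\mathbf A_k=(0,-\hat\Gamma_k^{-1}s_k)$,

$$\ell_k=e(k)+s_k^\top\hat\Gamma_k^{-1}\Gamma_k\hat\Gamma_k^{-1}s_k=e(k)+S_k+O_\prec(\eta L(k)).$$

**(b)** In the same way,

$$\hat\sigma_k^2=\mathbf A_k^\top\hat\Gamma_{k+1}\mathbf A_k-s_k^\top\hat\Gamma_k^{-1}s_k=\sigma^2+e(k)+\mathbf A_k^\top\Delta_k\mathbf A_k-S_k+O_\prec(\eta L(k)).$$

This gives the first claim. For $k<k'$, put $b=\mathbf A_k-\mathbf A_{k'}$. Then $b_0=0$, $\|b\|^2\le Me(k)$, and

$$\mathbf A_k^\top\Delta_k\mathbf A_k-\mathbf A_{k'}^\top\Delta_{k'}\mathbf A_{k'}=b^\top\Delta_{k'}b+2\langle b,s_{k'}\rangle .$$

The first term on the right is $\prec\eta\,e(k)$. Since $\langle b,g_{k'}\rangle=\mu_k-\mu_{k'}$, the second claim follows from (8).

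**(c)** The summands of $\mu_k$ are martingale differences, so $\mathbb E\mu_k^2=\sigma^2e(k)/n$.

Regard $S_k$ as a polynomial in the variables $\varepsilon_t$ and $Y_s$, and put $\beta=\Gamma_k^{-1}g_k$. Then

$$\frac{\partial S_k}{\partial\varepsilon_t}=\frac2n\langle\beta,x_{k,t}\rangle,\qquad \frac{\partial S_k}{\partial Y_s}=\frac2n\sum_{j:\,1\le s+j\le n}\beta_j\varepsilon_{s+j}.$$

The squared norm of this gradient is at most $Cn^{-1}\|\beta\|^2(\|\hat\Gamma'\|+\|\hat\Gamma''\|)$. Here $\hat\Gamma'$ and $\hat\Gamma''$ are the $k\times k$ sample autocovariance matrices of $(Y_{1-k},\dots,Y_{n-1})$ and $(\varepsilon_1,\dots,\varepsilon_n)$.

By Lemma 4.1(a), both matrices have norm at most $M+O_\prec(\eta)$, and so have bounded second moments. By (F1), $\mathbb E\|\beta\|^4\le C(k/n)^2$. The joint covariance of the variables $\varepsilon_t,Y_s$ has norm at most $2M$. The Poincaré inequality thus gives $\operatorname{Var}S_k\le Ck/n^2$.

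Applying (F1) again gives $\mathbb EV_k^6\le C(L(k)/n)^3$. Since $L(k)\ge k/(Mn)$,

$$\mathbb E\Xi_\delta\le\sum_k\frac{\mathbb EV_k^6}{(\delta L(k))^5}\le\frac C{\delta^5n}\sum_k\frac1{k^2}.\qquad∎$$

## 4 Proof of Theorem 5.1

Only the lower bound remains. For $a=(a_1,\dots,a_k)$, put $m(a)=\sup_\omega|a(\omega)|$. Fix a small $\delta>0$. If $m(a)\le\delta$, the autoregression $Y_t=\langle a,x_{k,t}\rangle+\varepsilon_t$ with $\sigma^2=1$ is stable. Its spectral density $f_a=|1-a(\omega)|^{-2}$ belongs to $\mathcal A_k$. Let $p_a$ be the density of $y$, and write $x=x_{k,n+1}$.

**The prior.** Put $\tau^2=n^{-1+\theta/2}$ and

$$\pi(a)\propto e^{-\|a\|^2/(2\tau^2)}\,\min\{1,(2-2m(a)/\delta)_+\}^2 .$$

Under $\mathcal N(0,\tau^2I)$, Bernstein's inequality for trigonometric polynomials and a union bound on a grid give $m(a)=O_P(\tau\sqrt{k\log 2k})=o_P(1)$. The cutoff therefore changes the normalizing constant by a factor $1-o(1)$. Since $m$ is $\sqrt k$-Lipschitz,

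$$\mathbb E\|\nabla\log\pi\|^2\le C(k/\tau^2+k/\delta^2)=o(nk).$$

Conditioning on $a$ then gives $\mathbb E\langle x,\nabla\log\pi\rangle^2=o(nk)$.

**The score.** Fix $a$, and let $U=\nabla_a\log p_a(y)$. Since $\partial f_a/\partial a_j$ is uniformly bounded, each $U_j$ is a centered quadratic form whose matrix has norm at most $C$. With $\gamma_i$ as in Supplement 2, this gives $\mathbb E(\partial_{\gamma_i}U_j)^2\le C$.

Factor $p_a$ into the density of the first $k$ observations and the subsequent transition densities. This shows that $\operatorname{Cov}U=I_0+(n-k)\Gamma_k$, where $I_0$ is the Fisher information of the first $k$ observations. By (F2), $\operatorname{tr}I_0\le Ck^2$. Hence

$$\mathbb E\,U^\top\Gamma_kU\le(1-\delta)^{-4}nk+Ck^2 .$$

Put $h=\sum_jU_j\gamma_j$, so that $\langle x,U\rangle=\mathcal Dh+\sum_j\partial_{\gamma_j}U_j$. By (F3),

$$\mathbb E(\mathcal Dh)^2=\mathbb E\,U^\top\Gamma_kU+\sum_{i,j}\mathbb E\big[\partial_{\gamma_i}U_j\;\partial_{\gamma_j}U_i\big].$$

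The double sum is at most $Ck^2$. It follows that, uniformly in $a$,

$$\|\langle x,U\rangle\|_{L^2}\le(1-\delta)^{-2}\sqrt{nk}+Ck=\big((1-\delta)^{-2}+o(1)\big)\sqrt{nk}.$$

**The risk.** The Bayes excess risk of $\hat Y$ is $\mathbb E(\langle a,x\rangle-\hat Y)^2$, which we may assume finite. For fixed $y$, integrate by parts in $a$ along the direction $x$. Averaging over $y$ gives

$$\mathbb E\big[(\langle a,x\rangle-\hat Y)\,\langle x,U+\nabla\log\pi\rangle\big]=-\mathbb E\|x\|^2 .$$

Since $r(0)\ge\sigma^2=1$, we have $\mathbb E\|x\|^2\ge k$. By Cauchy–Schwarz,

$$\mathbb E(\langle a,x\rangle-\hat Y)^2\ge\big((1-\delta)^4-o(1)\big)\frac kn .$$

The supremum over $\mathcal A_k$ is at least this Bayes risk. Letting $\delta\to0$ completes the proof. ∎
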